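# THE CAO–FERRIS THEOREM ON AFFINE VARIATIONAL INEQUALITIES: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Theorem 4.4 of Cao and Ferris (1996) asserts that their pivotal method solves every feasible affine variational inequality over a polyhedron $C$, provided that the matrix is an $L$-matrix with respect to $\operatorname{rec}C$ and is invertible on the lineality space of $C$. An example in the plane shows that this is false as stated. We give a short, self-contained proof of the same conclusion under one additional requirement on the matrix. The requirement is automatic for copositive-plus matrices. It is also automatic when the inner normal cones of $C$ subdivide no proper face of the dual of $\operatorname{rec}C$, as happens for cones and for compact sets. We prove that these are exactly the polyhedra for which the original statement is true.

*Key words.* Affine variational inequality, Lemke's method, $L$-matrix, recession cone.

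## 1. Introduction.

Let $A$ be an $n\times n$ matrix, let $a\in\mathbb R^n$, and let

$$C=\{z\mid Bz\ge b,\ Hz=h\}$$

be nonempty, where $B$ has $m$ rows. The affine variational inequality asks for $z\in C$ with

$$\text{(AVI)}\qquad \langle Az-a,\,x-z\rangle\ge0,\quad\forall x\in C.$$

Write $K=\operatorname{rec}C$, and let $K^D$ be its dual cone. Every solution of (AVI) solves the feasibility system

$$\text{(FS)}\qquad Ax-a\in K^D,\qquad x\in C.$$

A method is said to *process* (AVI) if exactly one of two things happens: it solves (AVI), or (FS) has no solution. The main theorem of Cao and Ferris (1996, Theorem 4.4) states that their method processes (AVI) whenever $A$ is an $L$-matrix with respect to $K$ and is invertible on the lineality space of $C$.

That statement cannot be proved in full. In Example 3.2 its hypotheses hold and (FS) is solvable, yet (AVI) has no solution. For matrices invertible on the lineality space, we prove the following instead.

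- Under the original hypotheses, the method either solves (AVI) or finds $z\in C$ such that (FS) has no solution in $z+K$ (Theorem 3.4(i)).
- With one further condition, which the original proof uses implicitly, the method processes (AVI) (Theorem 3.4(ii)). This includes the copositive-plus case for every $C$.
- The original statement holds for a given $C$, and all admissible $A$ and $a$, if and only if $C$ is undivided at infinity in the sense of Definition 3.5 (Theorem 4.1).

Thus the original theorem is proved here for every polyhedron for which it is true.

The path-following argument is due to Lemke (1965). Eaves (1971) introduced $L$-matrices for the nonnegative orthant, together with the plan of proof that we use: one condition keeps the artificial variable constant on a terminal ray, and the other supplies a certificate of infeasibility. Cao and Ferris (1996) adapted this plan to polyhedra. They reduce the problem twice and carry the $L$-property through both reductions, which takes an appendix of five lemmas. Our final inequality is a multiplier-free form of theirs.

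The closest later work is that of Kim, Huber and Ferris (2018). They follow the path in the original space, and show that a terminal ray is not parallel to the lineality space and keeps the artificial variable constant. For infeasibility they return to the reduced problem and invoke Theorem 4.4, so Example 3.2 applies to their Theorem 3.1 as well. We know of no earlier notice of the error.

Our proof is shorter because the hypothesis on $A$ is never transferred to a reduced problem. The terminal ray is read in the original space, where it is a half-line on which two linear functions attain their minima over $C$. The theorem then follows from one inequality. Section 2 establishes this description of the ray, including finite termination and the treatment of degeneracy. Section 3 contains the example and the corrected theorem. Section 4, which is not needed for that proof, determines the range of the original statement.

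We close with notation. Let $\Lambda=\ker B\cap\ker H$ be the lineality space of $C$ and of $K$, and let $P$ be the orthogonal projector onto $\Lambda$. The matrix $A$ is *invertible on* $\Lambda$ if $PA$ is nonsingular as a map of $\Lambda$. Equivalently, no nonzero $v\in\Lambda$ has $Av\in\Lambda^\perp$, and then the same is true of $A^T$. Put

$$S(p)=\arg\min_{x\in C}\langle p,x\rangle,$$

so that (AVI) reads $z\in S(Az-a)$. We use the following standard facts about polyhedra (Rockafellar 1970). The set $S(p)$ is nonempty if and only if $p\in K^D$. The faces of $K$ are the sets $K\cap p^\perp$ with $p\in K^D$, and those of $K^D$ are the sets $K^D\cap k^\perp$ with $k\in K$. Finally, $K^D\subset\Lambda^\perp$, and

$$\operatorname{ri}K^D=\{p\in\Lambda^\perp\mid \langle p,k\rangle>0,\ \forall k\in K\setminus\Lambda\}.\tag{1}$$

## 2. The pivotal algorithm.

Assume that $A$ is invertible on $\Lambda$. We describe the method of Cao and Ferris (1996, §3) in the original coordinates.

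Its preliminary stages find a point $z_e\in C$ that is a vertex modulo $\Lambda$, together with a basis of active constraints. This is a set $\alpha$ of inequalities active at $z_e$ such that $B_\alpha$ maps $\ker H$ onto $\mathbb R^\alpha$ with kernel $\Lambda$. Let $\beta$ be the complement of $\alpha$. Choose $c\in\mathbb R^m$ with $c_\alpha>0$ and $c_\beta=0$, and put $d=B^Tc$. If $k\in K\setminus\Lambda$, then $B_\alpha k$ is nonnegative and nonzero. Hence $d\in\operatorname{ri}K^D$ by (1).

The method moves through solutions of

$$Az-a+\mu d=B^T\lambda+H^T\nu,\qquad Hz=h,\qquad Bz-s=b,\tag{2}$$

$$\lambda\ge0,\qquad s\ge0,\qquad \lambda^Ts=0,\qquad\mu\ge0.\tag{3}$$

When $\mu=0$, these conditions imply that $z$ solves (AVI).

Put $\xi=(s_\alpha,\lambda_\beta)$ and $\eta=(\lambda_\alpha,s_\beta)$. In (2), the pair $(\xi,\mu)$ may be chosen freely and determines $z$ and $\eta$. Indeed, $s_\alpha$ and $Hz=h$ fix $z$ modulo $\Lambda$. The equation $P(Az-a)=0$ then fixes $z$, and hence $s_\beta$. The rest of the first equation fixes $\lambda_\alpha$. So elimination of $z$ and $\nu$ turns (2) into

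$$\eta=q+M\xi+\mu c,\qquad\text{where } q_\beta=B_\beta z_e-b_\beta\ge0.\tag{4}$$

The reductions of Cao and Ferris carry out these same eliminations, and (4) is the system on which they pivot. Their $u$ and $e$ are $-\lambda$ and $-d$, the latter in reduced coordinates.

The method applies Lemke's complementary pivots to (4). It starts on the *primary ray*, where $\xi=0$ and $\mu$ is large, and it stops if $\mu$ reaches zero. Ties are broken lexicographically. That is, the pivots are those for $q(\epsilon)=q+(\epsilon,\dots,\epsilon^m)^T$ with $\epsilon>0$ small. In (2) this perturbation changes only $a$ and $b_\beta$.

**PROPOSITION 2.1.** *Let $A$ be invertible on $\Lambda$. After finitely many pivots, the method either solves (AVI) or finds $z\in C$, $v\in K\setminus\Lambda$, $\mu>0$ and $\rho\ge0$ such that the vectors*

$$w=Az-a+\mu d,\qquad u=Av+\rho d$$

*satisfy*

$$z+tv\in S(w)\cap S(u),\quad\forall t\ge0.\tag{5}$$

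PROOF. We first recall Lemke's argument. Consider the polyhedron of nonnegative solutions of (4), with $q(\epsilon)$ in place of $q$. In any basis, each basic variable is a nonzero polynomial in $\epsilon$, and so has constant nonzero sign for small $\epsilon>0$. Every vertex therefore has exactly $m$ positive coordinates. At a vertex with $\xi^T\eta=0$ and $\mu>0$, exactly one pair $(\xi_i,\eta_i)$ vanishes, so exactly two incident edges preserve $\xi^T\eta=0$. The method arrives by one and leaves by the other. Since it starts on an unbounded edge, it never revisits a vertex. It therefore reaches $\mu=0$ or an unbounded edge other than the primary ray.

The bases visited, and the directions of the edges, are the same for all small $\epsilon$. Let $\epsilon\to0$. Unless the method has solved (AVI), its last edge gives a half-line of solutions of (2) and (3), issuing from a point $(z,\lambda,\nu,s,\mu)$ with $\mu>0$. The direction $(v,\Delta\lambda,\Delta\nu,\Delta s,\rho)$ satisfies

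$$Av+\rho d=B^T\Delta\lambda+H^T\Delta\nu,\qquad Hv=0,\qquad Bv=\Delta s,\tag{6}$$

where $(\Delta\lambda,\Delta s,\rho)$ is nonnegative and nonzero. In particular $v\in K$. Complementarity along the half-line makes each of $\lambda,\Delta\lambda$ orthogonal to each of $s,\Delta s$. Hence, for $x\in C$ and $t\ge0$,

$$\langle w,x-z-tv\rangle=\lambda^T(Bx-b)\ge0,\qquad \langle u,x-z-tv\rangle=\Delta\lambda^T(Bx-b)\ge0.$$

This is (5).

It remains to exclude $v\in\Lambda$. In that case (6) gives $Av\in\Lambda^\perp$. So $v=0$, $\Delta s=0$, and $B^T(\Delta\lambda-\rho c)\in\operatorname{im}H^T$. Fix a small $\epsilon>0$. Let $s^1$ and $s^0$ be the constant slack vectors on the last edge and on the primary ray of the perturbed system. Then $s^1-s^0\in B(\ker H)$, $\Delta\lambda^Ts^1=0$ and $c^Ts^0=0$. Therefore

$$0=(\Delta\lambda-\rho c)^T(s^0-s^1)=\Delta\lambda^Ts^0+\rho\,c^Ts^1,$$

and both nonnegative terms on the right vanish. Since $s^0_\beta=q_\beta(\epsilon)>0$, the first gives $\Delta\lambda_\beta=0$. Thus $\Delta\xi=0$ and $\Delta\eta=\rho c$, which forces $\rho>0$. The second term now gives $s^1_\alpha=0$. As $s_\alpha$ determines $s$, we have $s^1=s^0$, and complementarity yields $\lambda_\beta=0$ on the last edge. So $\xi=0$ there, and that edge is the primary ray, a contradiction. □

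**REMARK 2.2.** Cao and Ferris (1996, §2) also give a geometric version of the method, on the normal manifold of Robinson (1992). Proposition 2.1 holds for this version too. Suppose first that $\Lambda=\{0\}$, and let $-d$ be any interior point of the normal cone at $z_e$. By Eaves (1976, Theorem 15.13), the path for a perturbed $a$ ends after finitely many steps, either at $\mu=0$ or on a ray other than the starting ray. Such a ray lies in one cell $(G+N_G)\times\mathbb R_+$, where $G$ is a face of $C$ and $N_G$ is its normal cone. Thus $z+tv\in G$ and $-(w+tu)\in N_G$ for all $t\ge0$, which gives (5). If $v=0$, then $\rho>0$ and $z\in S(d)=\{z_e\}$, so the ray would be the starting ray. Now let the perturbation tend to zero. For general $\Lambda$, the ray found after factoring out lines is lifted by solving $P(Az-a)=0$. This preserves (5) and gives $v\notin\Lambda$. The results below therefore apply to both versions.

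## 3. Existence results.

We begin with the matrix class of Cao and Ferris (1996, Definition 4.2).

**DEFINITION 3.1.** The matrix $A$ is an *$L$-matrix with respect to $K$* if the following two conditions hold.

(a) If $p\in\operatorname{ri}K^D$, $v\in K$, $Av+p\in K^D$ and $\langle v,Av+p\rangle=0$, then $v\in\Lambda$.

(b) If $0\ne v\in K$, $Av\in K^D$ and $\langle v,Av\rangle=0$, then some $v'\neq0$ lies in every face of $K$ containing $v$, and has $-A^Tv'$ in every face of $K^D$ containing $Av$.

By (1), condition (a) holds whenever $A$ is *copositive* on $K$, meaning that $\langle v,Av\rangle\ge0$ for all $v\in K$. A copositive matrix is *copositive-plus* if $(A+A^T)v=0$ for each $v\in K$ with $\langle v,Av\rangle=0$.

**EXAMPLE 3.2.** Let

$$C=[0,2]\times\mathbb R_+,\qquad A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad a=\begin{bmatrix}-1\\1\end{bmatrix},\qquad\text{so that}\qquad Az-a=\begin{bmatrix}1\\z_1-1\end{bmatrix}.$$

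Here $K=\{0\}\times\mathbb R_+$ and $K^D=\mathbb R\times\mathbb R_+$. Since $\Lambda=\{0\}$, the invertibility hypothesis is vacuous. Since $A$ vanishes on $K$, it is copositive and (a) holds. The only faces of $K^D$ are $\mathbb R\times\{0\}$ and $K^D$, and both contain $-A^Tv=(-v_2,0)$. So (b) holds with $v'=v$.

The point $(2,0)$ solves (FS). However, a solution $z$ of (AVI) must minimize over $C$ a linear function whose first coefficient is $1$, so $z_1=0$. Then $Az-a=(1,-1)\notin K^D$. Hence (AVI) has no solution, and Theorem 4.4 of Cao and Ferris fails, whatever pivoting rule is used.

The faulty step in the original proof is the assertion that the cone $G_2$, generated by the constraint normals active on the terminal ray, is a face of $K^D$. In the example, the method started at the origin with $d=(1,1)$ ends on the ray $\{0\}\times\mathbb R_+$. There $G_2=\mathbb R_+\times\{0\}$, which is not a face of $K^D$ and does not contain $-A^Tv'$. What the argument needs is that $-A^Tv'$ lie in every inner normal cone of $C$ that contains $Av$. We make this a definition.

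**DEFINITION 3.3.** The matrix $A$ is an *$L$-matrix with respect to $C$* if it satisfies (a) and (b), and $v'$ in (b) can always be chosen so that

(c) $S(Av)\subset S(-A^Tv')$.

When $C=K$, the inner normal cones of $C$ are the faces of $K^D$, and the two definitions agree. The corrected theorem is as follows.

**THEOREM 3.4.** *Let $C$ be a nonempty polyhedron, and let $A$ be an $L$-matrix with respect to $K=\operatorname{rec}C$ that is invertible on $\Lambda$.*

(i) *The method either solves (AVI) or stops at a point $z\in C$ such that (FS) has no solution in $z+K$.*

(ii) *If $A$ is an $L$-matrix with respect to $C$, then exactly one of the following holds: the method solves (AVI), or (FS) has no solution.*

PROOF. The alternatives in (ii) exclude each other, since a solution of (AVI) solves (FS). Suppose that the method does not solve (AVI), and take $z,v,\mu,\rho,w,u$ from Proposition 2.1. By (5), both $w$ and $u$ belong to $K^D$ and are orthogonal to $v$. If $\rho>0$, then (a) with $p=\rho d$ would give $v\in\Lambda$. Hence $\rho=0$ and $u=Av$, and (b) supplies a vector $v'\ne0$.

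Applying (b) to the faces $K\cap w^\perp$ and $K^D$, we obtain

$$v'\in K,\qquad\langle v',w\rangle=0,\qquad -A^Tv'\in K^D\subset\Lambda^\perp.$$

The last relation and invertibility on $\Lambda$ show that $v'\notin\Lambda$, so $\langle v',d\rangle>0$ by (1). Since $Az-a=w-\mu d$, every $x\in\mathbb R^n$ satisfies

$$\langle v',Ax-a\rangle=\langle A^Tv',x-z\rangle-\mu\langle v',d\rangle<\langle A^Tv',x-z\rangle.\tag{7}$$

The right side is nonpositive for $x\in z+K$, because $-A^Tv'\in K^D$. If $v'$ satisfies (c), it is nonpositive for all $x\in C$, because $z\in S(Av)\subset S(-A^Tv')$. For such $x$ we have $\langle v',Ax-a\rangle<0$, and therefore $Ax-a\notin K^D$. □

Condition (c) can be guaranteed by the matrix alone or by the set alone. For the latter we use the following notion.

**DEFINITION 3.5.** The polyhedron $C$ is *undivided at infinity* if, for each face $\Phi\ne K^D$ of $K^D$,

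$$S(p)\subset S(p'),\quad\forall p\in\operatorname{ri}\Phi,\ \forall p'\in\Phi.$$

The inner normal cones of $C$ subdivide $K^D$, and the definition says that they leave each proper face in one piece. A compact $C$ has this property, since $K^D=\mathbb R^n$ has no proper face. So does a translated cone $C=z_0+K$, since $S(p)=z_0+(K\cap p^\perp)$, and a vector of $K$ orthogonal to a point of $\operatorname{ri}\Phi$ is orthogonal to all of $\Phi$.

**COROLLARY 3.6.** *Let $C$ be a nonempty polyhedron and let $A$ be invertible on $\Lambda$. The method processes (AVI) in each of the following cases:*

(i) *$A$ is copositive-plus with respect to $K$;*

(ii) *$A$ is an $L$-matrix with respect to $K$, and $C$ is undivided at infinity.*

PROOF. We check the hypothesis of Theorem 3.4(ii). In case (i), copositivity gives (a). For $v$ as in (b) we have $-A^Tv=Av$, so $v'=v$ satisfies (b) and (c).

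In case (ii), let $v$ and $v'$ be as in (b). Since $Av\in\Lambda^\perp$, invertibility gives $v\notin\Lambda$. Thus $Av$ lies in the proper face $K^D\cap v^\perp$. The smallest face containing $Av$ is therefore proper. It has $Av$ in its relative interior and contains $-A^Tv'$, so (c) follows from Definition 3.5. □

Case (i) is Corollary 4.5 of Cao and Ferris (1996), unchanged. Case (ii) includes the theorem of Eaves (1971) for the orthant, its extension to polyhedral cones, and the existence of solutions over compact polyhedra. Theorem 2.3 of Cao and Ferris, on coherently oriented normal maps, has a separate proof in their paper and is not affected by Example 3.2.

## 4. Range of the original statement.

The restriction on $C$ in Corollary 3.6(ii) cannot be relaxed. In this section, call $A$ *admissible* if it is an $L$-matrix with respect to $K$ and is invertible on $\Lambda$.

**THEOREM 4.1.** *For a nonempty polyhedron $C$, the following are equivalent:*

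(i) *$C$ is undivided at infinity;*

(ii) *the method processes (AVI) for every admissible $A$ and every $a$;*

(iii) *for every admissible $A$ and every $a$, solvability of (FS) implies solvability of (AVI).*

PROOF. Corollary 3.6 shows that (i) implies (ii), and (ii) plainly implies (iii). Assume (iii). Let $\Phi$ be a proper face of $K^D$, and let $p\in\operatorname{ri}\Phi$ and $p'\in\Phi$. Multiplying $p'$ by a small positive number does not change $S(p')$. We may therefore assume that $r=p-p'$ and $r-p'$ both lie in $\operatorname{ri}\Phi$. Fix $d\in\operatorname{ri}K^D$ and put

$$A=r\,d^T-d\,(p')^T+P.$$

We first show that $A$ is admissible. It is the identity on $\Lambda$, because $d,p'\in\Lambda^\perp$. For $v\in K$,

$$\langle v,Av\rangle=\langle d,v\rangle\langle r-p',v\rangle+\|Pv\|^2\ge0,$$

so (a) holds. Suppose that this expression vanishes at a nonzero $v\in K$. Then $Pv=0$, so $v\notin\Lambda$ and $\langle d,v\rangle>0$. Hence $v$ is orthogonal to $r-p'\in\operatorname{ri}\Phi$, and thus to all of $\Phi$. It follows that

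$$Av=\langle d,v\rangle r\in\operatorname{ri}\Phi,\qquad -A^Tv=\langle d,v\rangle p'\in\Phi.$$

Every face containing $Av$ contains $\Phi$, so (b) holds with $v'=v$.

Now let $\gamma=\min_{x\in C}\langle d,x\rangle-1$, $\delta=\min_{x\in C}\langle p',x\rangle$ and $a=\gamma r-\delta d$. Then

$$Ax-a=(\langle d,x\rangle-\gamma)\,r+(\delta-\langle p',x\rangle)\,d+Px,\tag{8}$$

and the coefficient of $r$ is positive on $C$. The set $S(p')$ is nonempty and invariant under translation by $\Lambda$, so it contains a point with $Px=0$. By (8), this point solves (FS). Hence (AVI) has a solution $z$.

Since $Az-a\in K^D\subset\Lambda^\perp$, we have $Pz=0$. Write $\Phi=K^D\cap k^\perp$ with $k\in K$. As $\Phi$ is proper, $k\notin\Lambda$ and $\langle k,d\rangle>0$. By (8),

$$0\le\langle k,Az-a\rangle=(\delta-\langle p',z\rangle)\langle k,d\rangle,$$

so $z\in S(p')$. Then $Az-a$ is a positive multiple of $r$, and $z\in S(r)$ as well. Because $r$ and $p'$ have a common minimizer, every minimizer of their sum $p$ minimizes both. Thus $S(p)\subset S(p')$, which proves (i). □

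## 5. Conclusions.

For a matrix invertible on the lineality space, a terminal ray of the pivotal method is described by (5), and the infeasibility argument reduces to the inequality (7). An $L$-matrix with respect to $\operatorname{rec}C$ makes the right side of (7) nonpositive on a translate of the recession cone, and condition (c) extends this to all of $C$. Without (c), the conclusion stated by Cao and Ferris holds for all admissible data precisely when $C$ is undivided at infinity.

## References

Cao, M. and M. C. Ferris (1996). A pivotal method for affine variational inequalities. *Math. Oper. Res.* **21** 44–64.

Eaves, B. C. (1971). The linear complementarity problem. *Management Sci.* **17** 612–634.

Eaves, B. C. (1976). A short course in solving equations with PL homotopies. In R. W. Cottle and C. E. Lemke, Eds., *Nonlinear Programming*, SIAM-AMS Proceedings, pages 73–143. American Mathematical Society, Providence, RI.

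Kim, Y., O. Huber and M. C. Ferris (2018). A structure-preserving pivotal method for affine variational inequalities. *Math. Programming* **168** 93–121. Theorem numbering follows arXiv:1608.03491.

Lemke, C. E. (1965). Bimatrix equilibrium points and mathematical programming. *Management Sci.* **11** 681–689.

Robinson, S. M. (1992). Normal maps induced by linear transformations. *Math. Oper. Res.* **17** 691–714.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton, NJ.
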